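# Bound for the L₂ Norm of a Random Matrix with Independent Bounded Entries from One Pair of Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yan, Shi and Chen proved an exponential bound for the L₂ error made when a nonzero real matrix is randomly rounded, entry by entry, to 0 or ±c. This paper gives a short proof of their theorem for the same range of parameters and with a smaller failure probability. The error matrix is tested on a single pair of vectors drawn uniformly from unit balls, and the probability of one event is estimated in two ways. No net is constructed, and the only result quoted is Hoeffding's inequality for sums of real random variables. The proof covers every real matrix whose entries are independent, have mean zero and lie in intervals of length at most c.

**Keywords:** Random Matrix, L₂ Norm, Sampling, Matrix Approximation, Random Test Vector.

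## 1 Introduction

Iterative algorithms for large data matrices spend most of their time multiplying the matrix by vectors. They run faster, and need less storage, if most entries are replaced by zero and the rest by numbers of one common magnitude. Random rounding achieves this without changing the expectation of any entry. The error is then a random matrix with independent, bounded entries of mean zero, and the quality of the approximation is governed by its L₂ norm.

Achlioptas and McSherry (2001) [1] introduced entrywise sampling and quantization for low rank approximation. Arora et al. (2006) [3] analyzed a rounding scheme by applying a scalar tail bound to all pairs of vectors in a grid, a discretization that follows Feige and Ofek (2005) [7]. Liu et al. (2008) [10] developed this approach for rectangular matrices and obtained the bound stated as Theorem 1 below. Their proof embeds the error in a symmetric matrix and passes to the Rayleigh quotient. It then writes vectors as convex combinations of grid points, counts these points, and combines Hoeffding's inequality with a union bound.

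The simplest earlier route to that theorem that we know is the standard net argument, presented for instance by Vershynin (2012) [12, Lemmas 5.2 and 5.3]. It avoids the symmetric matrix and the grid, but three steps still precede the union bound. Firstly, a maximal separated subset of the sphere is chosen and shown to be a net. Secondly, its size is bounded by packing disjoint balls. Thirdly, the norm is recovered from the values on the net by an approximation lemma.

There are also methods that average instead of discretizing. Salem and Zygmund (1954) [11] bounded random trigonometric polynomials by using the fact that such a polynomial is comparable to its maximum on a set whose measure is not too small. Kahane (1985) [9, Chapter 6] gives this principle in a general form. Dixon (1983) [6] estimated extreme eigenvalues from the overlap of a random vector with an extreme eigenvector. Catoni and Giulini (2017) [4], Zhivotovskiy (2021) [13] and Aden-Ali (2025) [2] bounded norms of random matrices and tensors by the PAC-Bayesian method, which rests on the duality between entropy and exponential moments. Dartois and McKenna (2026) [5] compared the norm of a tensor with the high moments of its value at random unit vectors. The closest of these arguments to ours are [13, Section 2.1], which places a small ball inside a larger one, and [5, Lemma 2.2], which treats the random vectors one after another.

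The aim of this paper is to prove the theorem of [10] at full strength with no net, no entropy and no moments of high order. We apply the principle of Salem and Zygmund directly to a probability. The three steps of the net argument are then replaced by one inclusion between two sets.

## 2 Method and Analysis

Throughout, $m,n\ge 1$, and $\boldsymbol D=(d_{ij})\in\mathbb R^{m\times n}$ is a nonzero data matrix. For a vector, $\|\cdot\|_2$ is the Euclidean length. For a matrix it is the induced operator norm, so that $\|\boldsymbol B\|_2=\|\boldsymbol B^T\|_2$.

### 2.1 Sampling Method and Its Bound

Fix $s\ge1$ and put $c=s\max_{i,j}|d_{ij}|>0$. The method of [10] forms a matrix $\widetilde{\boldsymbol D}$ with independent entries

$$
\tilde d_{ij}=\begin{cases} c\,\operatorname{sgn}(d_{ij}) & \text{with probability } |d_{ij}|/c,\\ 0 & \text{otherwise.}\end{cases}\tag{1}
$$

A larger $s$ gives a sparser matrix on average. The main theorem of [10] bounds the resulting error.

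**Theorem 1 (Liu, Yan, Shi and Chen).** *Let $\widetilde{\boldsymbol D}$ be sampled as in Equation (1). For every $\epsilon>0$ and every $t\in(0,1)$,*

$$
P\big(\|\boldsymbol D-\widetilde{\boldsymbol D}\|_2\le\epsilon\big)\ \ge\ 1-e^{-2[(1-t)^4\epsilon^2/c^2-(2+1/t)(m+n)]}.
$$

We derive it below from a bound for general random matrices.

### 2.2 Motivation and Analysis

The norm of $\boldsymbol B$ is the maximum of $\boldsymbol y^T\boldsymbol B\boldsymbol x$ over two unit balls. For fixed vectors this is a sum of independent terms and is easy to bound. The difficulty is that the maximizing vectors depend on $\boldsymbol B$. We therefore guess them at random, independently of $\boldsymbol B$. The first lemma says how often a guess is good.

**Lemma 1.** *Let $\boldsymbol x$ be uniformly distributed in the unit ball $K$ of $\mathbb R^k$. For every fixed $\boldsymbol w\in\mathbb R^k$ and $t\in(0,1)$,*

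$$
P\big(\boldsymbol w^T\boldsymbol x\ge(1-t)\|\boldsymbol w\|_2\big)\ \ge\ t^k/2 .
$$

**Proof:** The case $\boldsymbol w=\boldsymbol 0$ is trivial, so assume $\|\boldsymbol w\|_2=1$. Let $H=\{\boldsymbol z\in K:\boldsymbol w^T\boldsymbol z\ge0\}$, which is half of $K$. Since $K$ is convex,

$$
(1-t)\boldsymbol w+tH\ \subseteq\ \{\boldsymbol z\in K:\boldsymbol w^T\boldsymbol z\ge1-t\}.
$$

The set on the left has volume $t^k\operatorname{Vol}(K)/2$. □

The second lemma is the scalar inequality of Hoeffding (1963) [8, Theorem 2], which the grid and net proofs also use.

**Lemma 2 (Hoeffding).** *Let $Y_1,\dots,Y_k$ be independent real random variables of mean zero, with $Y_l$ confined to a fixed interval of length $c_l$. If $c>0$ and $\sum_l c_l^2\le c^2$, then $P(\sum_l Y_l\ge a)\le e^{-2a^2/c^2}$ for every $a>0$.*

The two lemmas bound the same probability from opposite sides.

**Theorem 2.** *Let $\boldsymbol B=(b_{ij})\in\mathbb R^{m\times n}$ have independent entries of mean zero, each confined to a fixed interval of length at most $c$, where $c>0$. For every $\epsilon>0$ and every $t\in(0,1)$,*

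$$
P\big(\|\boldsymbol B\|_2\ge\epsilon\big)\ \le\ 4\,t^{-(m+n)}\,e^{-2(1-t)^4\epsilon^2/c^2}.\tag{2}
$$

**Proof:** Draw $\boldsymbol x$ and $\boldsymbol y$ uniformly from the unit balls of $\mathbb R^n$ and $\mathbb R^m$, with $\boldsymbol x,\boldsymbol y,\boldsymbol B$ independent. Consider the event

$$
\mathcal E=\{\boldsymbol y^T\boldsymbol B\boldsymbol x\ge(1-t)^2\epsilon\}.
$$

First fix $\boldsymbol x$ and $\boldsymbol y$. The terms of $\boldsymbol y^T\boldsymbol B\boldsymbol x=\sum_{i,j}y_ix_jb_{ij}$ are independent, have mean zero, and lie in intervals of lengths at most $c|y_ix_j|$. Since $\sum_{i,j}y_i^2x_j^2\le1$, Lemma 2 gives $P(\mathcal E\mid\boldsymbol x,\boldsymbol y)\le e^{-2(1-t)^4\epsilon^2/c^2}$.

Now fix instead $\boldsymbol B$ with $\|\boldsymbol B\|_2\ge\epsilon$, and take a unit vector $\boldsymbol u$ with $\|\boldsymbol B^T\boldsymbol u\|_2\ge\epsilon$. By Lemma 1 with $\boldsymbol w=\boldsymbol B^T\boldsymbol u$, with probability at least $t^n/2$ the vector $\boldsymbol x$ satisfies

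$$
\|\boldsymbol B\boldsymbol x\|_2\ \ge\ \boldsymbol u^T\boldsymbol B\boldsymbol x\ \ge\ (1-t)\epsilon .
$$

For each such $\boldsymbol x$, Lemma 1 applied to $\boldsymbol y$ with $\boldsymbol w=\boldsymbol B\boldsymbol x$ shows that $\mathcal E$ occurs with probability at least $t^m/2$. Hence $P(\mathcal E\mid\boldsymbol B)\ge t^{m+n}/4$ whenever $\|\boldsymbol B\|_2\ge\epsilon$.

Taking expectations of the two conditional bounds gives

$$
\frac{t^{m+n}}{4}\,P\big(\|\boldsymbol B\|_2\ge\epsilon\big)\ \le\ P(\mathcal E)\ \le\ e^{-2(1-t)^4\epsilon^2/c^2}.\qquad\square
$$

It remains to apply this to the sampling error.

**Proof of Theorem 1:** Put $\boldsymbol B=\boldsymbol D-\widetilde{\boldsymbol D}$. By Equation (1), its entries are independent and have mean zero, and $b_{ij}$ equals either $d_{ij}$ or $d_{ij}-c\operatorname{sgn}(d_{ij})$. These two values are at most $c$ apart, so Theorem 2 applies. Since $4<e^2$ and $1/t<e^{1/t}$,

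$$
4\,t^{-(m+n)}<e^{2+(m+n)/t}<e^{2(2+1/t)(m+n)}.\qquad\square
$$

**Remark.** The general random matrix bound [10, Theorem 2] also follows, although Theorem 1 does not need it. There the entries are independent with mean zero and $\alpha_{ij}\le b_{ij}\le\beta_{ij}$. The bound has the form of Theorem 1, with $c^2$ replaced by a sum that depends on a pair of grid vectors. The pair is left unspecified, and the union bound in [10] requires the largest value of the sum. With $N=m+n$ and $S=\{\boldsymbol z\in\frac{t}{\sqrt N}\mathbb Z^N:\|\boldsymbol z\|_2\le1\}$, this value is

$$
V=\max_{(\boldsymbol x,\boldsymbol y),\,(\boldsymbol u,\boldsymbol w)\in S}\ \sum_{i=1}^m\sum_{j=1}^n(x_jw_i+u_jy_i)^2(\beta_{ij}-\alpha_{ij})^2 .
$$

Let $c=\max_{i,j}(\beta_{ij}-\alpha_{ij})>0$ be attained at $(p,q)$, and let $\rho$ be the largest multiple of $t/\sqrt N$ not exceeding 1. Setting $x_q=w_p=\rho$ and all other coordinates to zero shows that $V\ge\rho^4c^2$. As $N\ge2$, we have $\rho\ge1-3t/4$ and hence $(1-t/4)\rho\ge1-t$. Equation (2) with $t/4$ in place of $t$ now gives the required bound:

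$$
P\big(\|\boldsymbol B\|_2\ge\epsilon\big)\ \le\ (8/t)^N e^{-2(1-t)^4\epsilon^2/V}\ \le\ e^{-2[(1-t)^4\epsilon^2/V-(2+1/t)N]} .
$$

## 3 Discussion

We have proved the theorem of Liu et al. by estimating the probability of one event twice. With the test vectors fixed, the event is rare by Hoeffding's inequality. With a matrix of large norm fixed, the event is not too rare by Lemma 1. Hence matrices of large norm are rare.

Our proof shares two ingredients with the net proof: Hoeffding's inequality and the scaling of volume. It replaces the union bound by a change in the order of two expectations. The separated set, its covering property, the packing of disjoint balls and the approximation lemma all disappear. Nothing is lost numerically. The net of [12] gives Equation (2) with the prefactor $(1+2/t)^{m+n}$, and [10] gives it with $e^{2(2+1/t)(m+n)}$. Both exceed $4t^{-(m+n)}$ for all $m,n\ge1$ and $t\in(0,1)$.

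Compared with the averaging methods, the gain is in simplicity, and we claim no numerical improvement over them. The PAC-Bayesian argument of [13] can be adapted to bounded entries, where it gives the same power of $t$ without the factor 4. It needs the variational formula for entropy, the computation of a divergence and the optimization of a Laplace parameter. The method of [5] needs exact moments of random vectors and a choice of the order of the moment. None of these is needed here, because Lemma 1 already supplies a probability that can be compared with a scalar tail bound.
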